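# MULTI-ARMED BANDITS AND THE LENGTHS OF THEIR REGIMES: THE BERNOULLI CASE

Claude

*Autonomous unpublished manuscript*

The success probabilities of $n$ Bernoulli arms are drawn independently from a beta distribution, and rewards are discounted by a factor $\beta$. Kelly showed that the optimal policy passes through three regimes: it follows the least failures rule, it departs from that rule, and it finally settles on one arm. We determine how long the first two regimes last. As $\beta\to1$ the first has length of order $\{\log(1/(1-\beta))\}^{1/2}$, with a constant given by a difference of entropies. The second has infinite expected length for every $\beta$, and we find its tail for every beta prior and every $n$. With two arms and a uniform prior, the probability that the policy has not settled by time $t$ is asymptotic to $(\log t)^2/(6t)$, whatever the discount factor.

*Key words and phrases.* Bernoulli bandit, Gittins index, least failures rule, last switch, first passage time, records.

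## 1. Introduction

Consider $n\ge2$ Bernoulli arms whose success probabilities $\theta_1,\dots,\theta_n$ are independent with density
$$\varphi(z)=z^{a-1}(1-z)^{b-1}/B(a,b),\qquad a,b>0 .$$
One arm is pulled at each time $t=0,1,\dots$, and a success at time $t$ is worth $\beta^t$. The least failures rule looks at the arms that have failed least often, and chooses uniformly among those of them that have succeeded most often.

Kelly (1981) proved that the optimal policy converges to this rule as $\beta\to1$. In his Remarks 4.6 and 4.10 he introduced the time $T^1_\beta$ at which the optimal policy first departs from the rule, and the time $T^2_\beta$ from which it uses a single arm. He showed that $T_\beta^1\to\infty$ as $\beta\to1$ and that $T^2_\beta$ is finite. We ask how large these times are.

Put $L=\log(1/(1-\beta))$. In Section 3 we show that $T^1_\beta/L^{1/2}$ converges almost surely to an explicit function of the parameters. We also find the asymptotic form of the least possible value of $T^1_\beta$. When the parameters are all equal the scale changes to $L^{2/3}$, and the limit is a Brownian passage time.

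In Section 5 we fix $\beta$ and show that
$$P(T^2_\beta>t)=t^{-\min\{1,\,(na+1)/3,\,na\}+o(1)} .$$
We obtain the exact order in all cases, and the leading constant when $na\ge2$. The two-armed bandit with uniform prior lies on the critical line $na=2$, where the constant does not involve $\beta$:
$$P(T_\beta^2>t)\sim\frac{(\log t)^2}{6t}.$$
The factor $1/t$ is, up to a constant, the chance that an arm's index first falls below a given level after more than $t$ pulls. The logarithms count the distinguishable levels at which another arm may be waiting. Section 2 gives the bounds on the index that we need, and Section 4 carries out this count.

That optimal experimentation ends, possibly on the wrong arm, was shown by Rothschild (1974), by Kelly, and in greater generality by Brezzi and Lai (2000). Those results give no rate. Zhou, Li and Wang (2026) study absorption probabilities and regret for regularized greedy rules with fixed parameters. Like them we work with the running minimum of an arm's index, which is the prevailing charge of Weber (1992).

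Chang and Lai (1987) and Russo (2021) show that for $\beta$ near one the index behaves like an upper confidence bound. Theorem 3.1 is an estimate of this kind, made uniform over a growing set of Bernoulli states. Work on the least failures rule is surveyed by Jacko (2019). The lengths of the two regimes appear not to have been determined.

## 2. The Gittins index

For an arm in state $(s,f)$, that is with $s$ successes and $f$ failures, put $N=a+b+s+f$. Its posterior mean is $p=(a+s)/N$, and its index is
$$\nu=\nu(s,f)=\sup_{\tau\ge1}\frac{E\sum_{t<\tau}\beta^tR(t)}{E\sum_{t<\tau}\beta^t},\tag{1}$$
where $R(0),R(1),\dots$ are its future rewards and $\tau$ is a stopping time, possibly infinite. A policy is optimal if and only if, almost surely, it always pulls an arm of largest index (Gittins, 1979).

Let $\pi_\beta$ be an optimal Markov policy that treats arms in the same state alike. Then $T_\beta^1$ is the first time at which $\pi_\beta$ and the least failures rule prescribe different distributions for the next pull. The time $T^2_\beta$ is the first from which $\pi_\beta$ always gives probability one to the same arm. All policies are run on the same $n$ sequences of observations.

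Write $P_z,E_z$ for probability and expectation given that the arm's parameter $\theta$ equals $z$. For a stopping time $\tau\ge 1$ let
$$W(z)=E_z\sum_{t<\tau}\beta^t\in[1,(1-\beta)^{-1}].$$
By (1), the quantity
$$\sup_\tau E[(\theta-\lambda)W(\theta)]\tag{2}$$
is positive, zero or negative according as $\nu-\lambda$ is.

**LEMMA 2.1.** *We have $\nu(s,f)<\nu(s+1,f)$ and $\nu(s,f+1)\le\nu(s+1,f)$.*

PROOF. The first inequality is due to Bellman (1956); see Lemma 4.1 of Kelly (1981). Passing from $(s,f+1)$ to $(s+1,f)$ multiplies the posterior density by a positive increasing function $g$. Since $(z-\lambda)g(z)\ge(z-\lambda)g(\lambda)$, this preserves the positivity of (2). □

**LEMMA 2.2.** (i) *$E(\theta-\nu)_+\ge(1-\beta)(\nu-p)$. In particular $\nu<1$.*

(ii) *If $0<\lambda<1$ and $E(\theta-\lambda)_+^2>(1-\beta)(1-\lambda)$, then $\nu>\lambda$.*

PROOF. Part (i) is a form of Kelly's informative arm bound. Put $\lambda=\nu$ in (2) and use the bounds on $W$ to obtain $E(\theta-\nu)_+\ge(1-\beta)E(\nu-\theta)_+$.

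For (ii), let $Y_t=\sum_{j<t}(R(j)-\lambda)$ and $\tau=\min\{t\ge1:Y_t\le0\}$. If $z<\lambda$, Wald's identity gives $(\lambda-z)E_z\tau\le1$.

Suppose $z>\lambda$. By time reversal, $Y$ attains a new strict maximum at time $j$ with probability $P_z(\tau>j)$. Each new maximum adds at most $1-\lambda$, so
$$(z-\lambda)t\le(1-\lambda)\sum_{j=1}^tP_z(\tau>j).$$
Hence $P_z(\tau=\infty)\ge(z-\lambda)/(1-\lambda)$. Therefore (2) is at least
$$\frac{E(\theta-\lambda)_+^2}{(1-\beta)(1-\lambda)}-1 .\qquad\square$$

The next lemma concerns fixed $\beta$. That $\nu-p$ then has order $1/N$ is familiar (see Brezzi and Lai, 2002), but we need to control it as $p\to0$. Put $K=\beta/(1-\beta)$.

**LEMMA 2.3.** *In every state,*
$$0\le\nu-p\le Kp/N.\tag{3}$$
*If $N\to\infty$ and $p\to\lambda\in[0,1)$, then*
$$\nu(s,f)-\nu(s,f+1)\sim p/N.\tag{4}$$
*If also $\lambda>0$, then for fixed $i,j\ge0$,*
$$N\{\nu(s+i,f+j)-\nu(s,f)\}\to i-(i+j)\lambda.\tag{5}$$

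PROOF. The posterior mean $p_t$ after $t$ further pulls is a martingale, so
$$\nu-p=\sup_\tau\frac{E\sum_{t<\tau}\beta^t(p_t-p)}{E\sum_{t<\tau}\beta^t}=\sup_\tau\frac{E[\beta^\tau(p-p_\tau)]}{E[1-\beta^\tau]} .$$
For an upper bound use $p-p_\tau\le p\tau/(N+1)$ and $\tau\beta^\tau\le K(1-\beta^\tau)$. For a lower bound take $\tau=1$ if the first pull fails, and $\tau=\infty$ otherwise. This gives
$$\frac{\beta(1-p)}{1-\beta(1-p)}\le\frac{(N+1)(\nu-p)}{p}\le K.$$
Thus (3) holds, and $N(\nu-p)/p\to K$ if $\lambda=0$.

If $\lambda>0$, any fixed number of future observations converge in total variation to Bernoulli$(\lambda)$ trials. Also $N(p_t-p)$ is bounded by $t$ and converges to $\sum_{j<t}(R(j)-\lambda)$. Hence $N$ times the first ratio above converges uniformly in $\tau$.

In both cases $N(\nu-p)/p$ has a limit depending only on $\lambda$ and $\beta$. So (4) and (5) follow from the same statements for $p$. □

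## 3. The end of the least failures regime

In this section $\beta\to1$. Define
$$I(s,f)=(s+f)\log(s+f)-s\log s-f\log f,\qquad h(r)=I(r,1).$$
Then $I(s,f)=fh(s/f)$ for $f>0$, and $h(r)$ is the entropy of the geometric distribution on $\{0,1,\dots\}$ with mean $r$. We have $0\le I(s,f)\le s+f$. Adding one to either argument increases $I$, by at most $1+\log(s+f+1)$.

**THEOREM 3.1.** *Let $u(s,f)=-\log(1-\nu(s,f))$. Uniformly for $s+f\le L^{3/4}$,*
$$(f+b+1)\,u(s,f)=L+I(s,f)+O(\log L).$$

PROOF. On $0\le x\le1/L$ the factor $(1-x)^{s+a-1}$ lies between positive constants. So Stirling's formula gives, for $0<\varepsilon\le1/L$ and $j=1,2$,
$$\log E(\theta-1+\varepsilon)_+^j=(f+b+j)\log\varepsilon+I(s,f)+O(\log L).\tag{6}$$
For $\varepsilon=1/L$ the right side is $o(L)$. Lemma 2.2(ii) therefore shows that $1-\nu<1/L$ for large $L$, and hence $\nu-p\ge b/N-1/L\ge1/L$.

Now put $\varepsilon=1-\nu$. Lemma 2.2 gives
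$$E(\theta-\nu)_+\ge e^{-L}/L,\qquad E(\theta-\nu)^2_+\le e^{-L}\varepsilon .$$
Substituting (6) gives the two required inequalities. □

If $(s,f)$ and $(s',f+1)$ are both in the range of the theorem, subtraction yields
$$\begin{aligned}&(f+b+1)(f+b+2)\{u(s',f+1)-u(s,f)\}\\&\qquad=(f+b+1)\{I(s',f)-I(s,f)\}-L+O(L^{3/4}\log L).\end{aligned}\tag{7}$$
This shows how many successes are needed to make up for one more failure.

**THEOREM 3.2.** (i) *Condition on $\theta_1,\dots,\theta_n\in(0,1)$, not all equal. Let $r_i=\theta_i/(1-\theta_i)$ and $\Delta=\max_ih(r_i)-\min_ih(r_i)$. Then almost surely*
$$T_\beta^1\sim\Big(\frac L\Delta\Big)^{1/2}\sum_{i=1}^n\frac1{1-\theta_i}.$$

(ii) *Condition on $\theta_1=\dots=\theta_n=\theta\in(0,1)$, and let $\sigma=\theta^{1/2}\log(1/\theta)/(1-\theta)$. Let $\rho(x)$ be the difference between the largest and smallest of $n$ independent standard Brownian motions at time $x$. Then, in distribution,*
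$$\frac{T^1_\beta}{L^{2/3}}\to\frac{n}{(1-\theta)\sigma^{2/3}}\inf\{x:x\rho(x)>1\}.$$

(iii) *The least value that $T^1_\beta$ takes with positive probability is asymptotic to $c_nL^{1/2}$, where*
$$c_n=\min_{r>0}\frac{n+r}{h(r)^{1/2}}.$$

PROOF. Let $s_i(f)$ be the number of successes on arm $i$ before its $f$th failure, with $s_i(0)=0$. The least failures rule proceeds in rounds. Round $f$ starts at time $\sum_i(s_i(f)+f)$. In it the arms are taken in decreasing order of $s_i(f)$, and each is pulled until it fails.

By Lemma 2.1 and symmetry, $\pi_\beta$ agrees with the rule at a state of round $f$ if every arm with $f$ failures has a larger index than every arm with $f+1$ failures.

Given the parameters, $s_i(f)$ is a sum of $f$ independent geometric variables with mean $r_i$. So almost surely $s_i(f)\sim r_if$ and $s_i(f+1)-s_i(f)=O(\log(f+2))$. Put
$$Q_f=\frac{f+b+1}{L}\Big\{\max_iI(s_i(f),f)-\min_iI(s_i(f),f)\Big\}.$$
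By (7), the following holds almost surely for each $\eta>0$, all large $L$, and all $f\le L^{7/10}$.

- If $Q_f<1-\eta$, then $\pi_\beta$ agrees with the rule throughout round $f$.
- If $Q_f>1+\eta$, then when the last arm of round $f$ is due, the first arm of that round has a larger index. The policies therefore disagree.

In case (i), $LQ_f\sim\Delta f^2$ as $f\to\infty$. The first disagreement thus comes in a round asymptotic to $(L/\Delta)^{1/2}$. Round $f$ starts at a time asymptotic to $f\sum_i(1-\theta_i)^{-1}$, which proves (i).

In case (ii) write $r=\theta/(1-\theta)$. Taylor's theorem and the law of the iterated logarithm give, almost surely,
$$I(s_i(f),f)=fh(r)+h'(r)(s_i(f)-rf)+O(\log(f+2)).$$
Here $h'(r)=\log(1/\theta)$, and the geometric variables have variance $\theta/(1-\theta)^2$. With $m=(L/\sigma)^{2/3}$, Donsker's theorem shows that $Q_{\lfloor mx\rfloor}$ converges in law to $x\rho(x)$ on compact intervals.

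The passage time of $x\rho(x)$ above a level $y$ is finite and monotone in $y$. By scaling it is distributed as $y^{2/3}$ times the passage time above $1$. It is therefore almost surely continuous at $y=1$. Letting $\eta\to0$ proves (ii).

For (iii), take the minimizing $r$, and let $f=\lceil(1+\eta)(L/h(r))^{1/2}\rceil$ and $s'=\lceil rf\rceil$. With positive probability the rule arrives at time $nf+s'+1$ with one arm in state $(s',f+1)$ and the others in state $(0,f)$. By (7), $\pi_\beta$ disagrees with it there when $L$ is large. This gives the upper bound.

Conversely, suppose the first disagreement occurs at a time $t=O(L^{1/2})$, in round $f$. Some arm in a state $(s',f+1)$ then has index at least that of an arm with $f$ failures. By (7) and $I(s',f)\le t$, we have $fI(s',f)\ge(1-o(1))L$. Hence, with $r=s'/f$,
$$t\ge(n+r)f\ge(1-o(1))\frac{n+r}{h(r)^{1/2}}L^{1/2}.\qquad\square$$

**REMARK 3.3.** None of the limits depends on $a$ or $b$. For two arms $c_2\approx2.52$. To double the length of the first regime one must, asymptotically, raise the effective horizon $1/(1-\beta)$ to the fourth power, unless the parameters are all equal.

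## 4. Levels and records of a single arm

From now on $\beta$ is fixed, and positive constants $c,C$ may depend on $a,b,\beta,n$. The symbol $P$ includes integration over the prior.

Let one arm be pulled forever, and call its number of pulls its *age*. At age $k$ let $S_k$, $p_k$, $\nu_k$ and $\varphi_k$ be its number of successes, posterior mean, index and posterior density. By (3), $\nu_k\to\theta$ almost surely. Put
$$M_t=\min_{k\le t}\nu_k,\qquad M_\infty=\inf_k\nu_k.$$

A *level* is a number $\lambda\in(0,\nu_0]$. Since $\nu_0<1$, we have $\varphi(\lambda)\asymp\lambda^{a-1}$ and $v:=\lambda(1-\lambda)\asymp\lambda$ over all levels. We say that the arm

- *reaches* $\lambda$ if $\nu_k\le\lambda$ for some $k\ge0$;
- *crosses* $\lambda$ at age $k\ge1$ if $\nu_k\le\lambda\le M_{k-1}$;
- has a *record* at age $k$, with *value* $\nu_k$, if $k=0$ or $\nu_k<M_{k-1}$.

Let $X_k=a+S_k-\lambda(a+b+k)$. By (3),
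$$\nu_k\le\lambda\ \Rightarrow\ X_k\le0,\qquad\nu_k\ge\lambda\ \Rightarrow\ X_k\ge-K\lambda.\tag{8}$$
Since $X_k\ge X_{k-1}-\lambda$, at a crossing of $\lambda$ we have
$$-(K+1)\lambda\le X_k\le0,\qquad\lambda-(K+1)\lambda/k\le p_k\le\nu_k\le\lambda.\tag{9}$$

Let $\tau=\tau_\lambda=\min\{k\ge1:\nu_k<\lambda\}$, and define $\tau'$ in the same way with $\le$ in place of $<$. Both are crossing ages when finite, and by (8) both are finite $P_\lambda$-almost surely. Three functions enter the final answer:
$$\begin{aligned}H(\lambda)&=P(\text{the arm reaches }\lambda),\\U(\lambda)&=E_\lambda(\lambda\tau-S_\tau),\\ \chi(\lambda)&=E_\lambda(\lambda\xi-S_\xi),\qquad\xi=\min\{k:S_k<\lambda k\}.\end{aligned}$$
By (9), $\lambda\tau-S_\tau=a+O(\lambda)$ uniformly. The mean ladder height $\chi(\lambda)$ lies between $\lambda(1-\lambda)$ and $\lambda$.

We use the mixture likelihood ratio of sequential analysis (cf. Lai and Siegmund, 1977). For a stopping time $\sigma$ and an event $A\subset\{\sigma<\infty\}$ determined at time $\sigma$, Bayes' formula gives
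$$P(A)=\varphi(\lambda)E_\lambda[1/\varphi_\sigma(\lambda);A].\tag{10}$$
By (9) and Stirling's formula, at a crossing of $\lambda$ at age $k$,
$$\varphi_k(\lambda)\sim\{k/(2\pi v)\}^{1/2}\qquad\text{uniformly as }k\lambda\to\infty.\tag{11}$$

**LEMMA 4.1.** *As $\lambda\to0$, $H(\lambda)\sim\kappa\lambda^a/B(a,b)$, where*
$$\kappa=\sum_{s\ge0}\frac{a\,\Gamma(a+s)}{s!\,(a+s)^{a+1}}.$$
*Consequently $H(\lambda)\asymp\lambda^a$ over all levels.*

PROOF. Under $P_\lambda$, the process $S_{\lfloor x/\lambda\rfloor}$ converges to a unit Poisson process $\Pi(x)$. By (8), $(\lambda\tau',S_{\tau'})$ converges in law to $(a+Z,Z)$, where $a+Z$ is the first zero of $a+\Pi(x)-x$. The ballot theorem (Takács, 1967) gives
$$P(Z=s)=a(a+s)^{s-1}e^{-a-s}/s!.$$
On $\{S_{\tau'}=s\}$ we have $\lambda\tau'=a+s+O(\lambda)$, and so
$$\lambda\varphi_{\tau'}(\lambda)\to(a+s)^{a+s}e^{-a-s}/\Gamma(a+s).$$
By (11) the left side exceeds one for all large $s$. Apply (10) and bounded convergence. □

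Call a level *regular* if it is irrational, is not the index of any state, and is a continuity point of $H$. All but countably many levels are regular. Define
$$q_t^+(\lambda)=P(\lambda\text{ is crossed at some age}>t),\qquad q^-_t(\lambda)=P(M_t>\lambda>M_\infty).$$

**LEMMA 4.2.** (i) *We have $U(\lambda)>0$, and uniformly as $\lambda t\to\infty$,*
$$P(t<\tau_\lambda<\infty)\sim\varphi(\lambda)U(\lambda)/t.$$

(ii) *Let $\lambda t\to\infty$ and $\lambda\to\lambda_0$, where $\lambda_0$ is regular or zero. Then $tq^\pm_t(\lambda)/\varphi(\lambda)\to U(\lambda_0)$, with $U(0)=a$.*

(iii) *If $r\ge2(K+1)\lambda/t$, then*
$$P(M_t>\lambda>M_\infty\ge\lambda-r)\ge\{1-4\lambda/(tr^2)\}\,q_t^-(\lambda).$$

PROOF. We use the following case of Theorem 1 of Denisov, Sakhanenko and Wachtel (2021). Let $Y$ be a random walk whose steps have mean zero and variance $v$. Suppose that the steps and the numbers $g_j$ are bounded in absolute value by $A$, and let $\tau=\min\{j\ge1:Y_j\le g_j\}$. If $P(\tau>k)>0$ and $A^2/(vk)$ is small enough, then, with absolute constants,
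$$P(\tau>k)=\Big(\frac2{\pi vk}\Big)^{1/2}\big\{E(-Y_\tau;\tau\le k)-g_kP(\tau>k)\big\}\Big\{1+O\Big(\Big(\frac{A^2}{vk}\Big)^{1/3}\Big)\Big\}.$$

By Lemma 2.1 and (8), our $\tau$ has this form under $P_\lambda$, with $Y_j=S_j-\lambda j$ and with $A$ independent of $\lambda$. A run of successes shows that $P_\lambda(\tau>k)>0$. The first pair of braces equals $U(\lambda)+O(P_\lambda(\tau>k))$. Hence $U(\lambda)>0$ and
$$P_\lambda(\tau>k)\sim U(\lambda)\{2/(\pi vk)\}^{1/2}\qquad\text{uniformly as }k\lambda\to\infty.\tag{12}$$
Integration by parts gives
$$E_\lambda[\tau^{-1/2};\tau>t]\sim U(\lambda)(2\pi v)^{-1/2}/t.$$
Now (i) follows from (10) and (11). The same statements hold for $\tau'$, with $U'(\lambda)=E_\lambda(\lambda\tau'-S_{\tau'})$.

In (ii), both $U(\lambda)$ and $U'(\lambda)$ tend to $U(\lambda_0)$. For $\lambda_0=0$ this follows from (9). For regular $\lambda_0$ it holds because $Y_\tau$ and $Y_{\tau'}$ are bounded and because, up to any fixed age, both stopping rules eventually coincide with $\tau_{\lambda_0}$. By (12), therefore,
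$$P_\lambda(\tau'\le t<\tau)=o((vt)^{-1/2}).$$

Let $\sigma$ be the first crossing age greater than $t$. It is finite only if $\tau>t$, and it equals $\tau'$ if $\tau'>t$. By (10) and (11),
$$q^+_t\sim\varphi(\lambda)(2\pi v)^{1/2}E_\lambda[\sigma^{-1/2};\tau>t],\qquad q_t^-\sim\varphi(\lambda)(2\pi v)^{1/2}E_\lambda[\tau^{-1/2};\tau'>t].$$
These expectations differ by at most $t^{-1/2}P_\lambda(\tau'\le t<\tau)$ from $E_\lambda[\tau'^{-1/2};\tau'>t]$ and $E_\lambda[\tau^{-1/2};\tau>t]$ respectively. This proves (ii).

For (iii), suppose $t<\tau<\infty$. By (9), $p_\tau\ge\lambda-r/2$ and the posterior variance is at most $\lambda/t$. By Kolmogorov's inequality, the martingale $p_k$ later falls by more than $r/2$ with probability at most $4\lambda/(tr^2)$. Since $\nu_k\ge p_k$, the result follows. □

**LEMMA 4.3.** *Let $J\subset[\lambda/2,\lambda]$ be an interval of length $|J|$. For every $t>0$,*
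$$P(\text{some level in }J\text{ is crossed at an age}>t)\le C\,\frac{\lambda^{a-1}}t\,\{1+|J|(t/\lambda)^{1/2}\}.$$

PROOF. We may take $J$ closed. If $\lambda t$ is bounded, the result follows from $H(\lambda)\le C\lambda^a$. So let $\lambda t$ be large, put $w=(\lambda/t)^{1/2}$, and fix $x\in J$.

Suppose a level in $J\cap[x,x+w]$ is crossed at an age in $(t,2t]$. Then $\tau_x>t$. By (9), the posterior at the first such age is a beta law with both parameters large, mean at most $x+w$, and standard deviation at least $cw$. By the normal approximation it gives probability at least $c$ to $\{\theta<x\}$, and on that event $\tau_x<\infty$. Such a crossing therefore has probability at most
$$CP(t<\tau_x<\infty)\le C\lambda^{a-1}/t.$$

For ages in $(2^it,2^{i+1}t]$, cover $J$ by at most $1+2^{i/2}|J|/w$ intervals of length $2^{-i/2}w$. Each contributes at most $C\lambda^{a-1}/(2^it)$. Sum over $i\ge0$. □

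The *drop* $g$ of a record is its value minus that of the next record, with $g=0$ if there is no later record. Let $d$ be the conditional mean of $g$ given the history up to the record. It depends only on the state at the record.

**LEMMA 4.4.** *For a record of age $k\ge1$ and value $x$, we have $g\le Cx/k$. If $k$ is large then $d\ge cx/k$.*

*Let $k\to\infty$ and $x\to x_0$, where $x_0$ is regular or zero. Then the conditional law of $kg/x$ converges to that of a strictly positive variable. Moreover $kd/x\to\chi(x_0)/x_0$, interpreted as $1$ if $x_0=0$.*

PROOF. The next record crosses $x$, so the upper bound is (9). The next pull fails with probability at least $1-x\geq 1-\nu_0$. By (4) it then produces a drop asymptotic to $x/k$, and compactness makes this uniform in $x\le\nu_0$. This proves the lower bound and settles the case $x_0=0$.

If $x_0$ is irrational, the limits in (5) are nonzero for $(i,j)\ne(0,0)$. The future observations converge in law to Bernoulli$(x_0)$ trials. So $kg$ converges in law to $x_0\xi-S_\xi$ under $P_{x_0}$, and bounded convergence gives the limit of the mean. □

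We can now count records, by dividing the distance the running minimum falls by the mean drop. The *band* of $\lambda$ is $(\lambda/2,\lambda]$. The *block* $(\lambda,k)$ consists of the records with value in this band and age in $(k,2k]$.

**LEMMA 4.5.** (i) *The expected number of records in any block $(\lambda,k)$ is at most $C\lambda^{a-1}$. So is the expected number with value in the band of $\lambda$ and age at most $1/\lambda$.*

(ii) *Take a sequence of blocks with $k\lambda\to\infty$, where $\lambda$ is constant or tends to zero. Give the records uniformly bounded weights $\omega$, depending on the state and on the position in the sequence. Suppose that, for almost every $y\in(1/2,1)$, we have $\omega\to\omega_0(y)$ whenever the value of the record is asymptotic to $y\lambda$. Then*
$$E\sum_{\text{block}}\omega=\log2\int_{\lambda/2}^\lambda\omega_0(z/\lambda)\frac{\varphi(z)U(z)}{\chi(z)}\,dz+o(\lambda^{a-1}).$$

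PROOF. Let $J$ be a subinterval of the band, open on the left and closed on the right. The intervals $(x-g,x]$ belonging to the records partition $(M_\infty,\nu_0]$. Sum $g$ over the records with value in $J$ and age greater than $k$. This sum differs from the length of
$$J\cap(M_\infty,M_k]=\{z\in J:k<\tau_z<\infty\}$$
only through the two ends of that interval. By (9) the difference is at most $C\lambda/k$, and it vanishes unless a level in $J$ is crossed after age $k$.

By Lemma 4.3 the expected difference is $O(\lambda^{a+1/2}k^{-3/2})$ when $k\lambda\ge1$. Lemma 4.2(i) now gives, as $k\lambda\to\infty$,
$$E\sum_{\text{value in }J,\ \text{age}>k}d=\frac1k\int_J\varphi U+o(\lambda^a/k).\tag{13}$$
Since $d\ge c\lambda/k$ within the block, this proves (i) when $k\lambda$ is large. In the remaining cases of (i) there are at most $C/\lambda$ records, and none unless $\lambda$ is reached, so Lemma 4.1 applies.

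For (ii), write $j$ for the age of a record. Apply (13) at the ages $2^{i/m}k$, $0\le i\le m$, take differences, and then let $m\to\infty$. This yields
$$E\sum_{\text{value in }J,\ k<j\le2k}jd=\log2\int_J\varphi U+o(\lambda^a).$$
Place mass $\lambda^{-a}jd$ at $y=x/\lambda$ for each record in the block, and take expectations. The resulting measures converge weakly to the measure with density $(\log2)\lambda^{1-a}\varphi(\lambda y)U(\lambda y)$, or with the limit of this density if $\lambda\to0$.

By Lemma 4.4, the quantity $\omega\lambda/(jd)$ is bounded. For almost every $y$ it converges, whenever $x/\lambda\to y$, to $\omega_0(y)\lambda/\chi(\lambda y)$, or to $\omega_0(y)/y$ if $\lambda\to0$. Its integral therefore converges by the extended continuous mapping theorem (Billingsley, 1968, Theorem 5.5). If several states have the same value, apply that theorem to the largest and smallest of the corresponding quantities. The integral is $\lambda^{1-a}E\sum\omega$, which proves (ii). □

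## 5. The last switch

We return to $n$ arms, indicated by superscripts. Call a level *marked* if it is reached by each of the arms $2,\dots,n$ and is a record value of at least one of them. Define three events:

- $E_t^+$: arm 1 crosses a marked level at an age greater than $t$.
- $E^-_t$: some marked level $\lambda$ satisfies $M^1_t>\lambda>M^1_\infty$.
- $D_t$: some level is reached by every arm, and is crossed by two arms at ages greater than $t$.

These events depend on the $n$ independent sequences of observations and not on the policy.

**LEMMA 5.1.** *For integers $t\ge1$ and $0<\varepsilon<1$,*
$$P(E_t^-)\le P(T^2_\beta>t)\le nP(E^+_{t/(2n)}),\tag{14}$$
$$nP(E^-_t)-\tbinom n2P(D_t)\le P(T_\beta^2>t)\le nP(E^+_{(1-\varepsilon)t})+P(D_{\varepsilon t/n}).\tag{15}$$

PROOF. Suppose $E_t^-$ holds with $\lambda$ a record value of arm $j$, and suppose a single arm $i$ is pulled from time $t$ on. Up to time $t$ arm 1 has index above $\lambda$, so no arm has been pulled while its index was at most $\lambda$.

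If $i\ne1$, then arm 1 keeps an index above $\lambda$, although arm $i$ reaches $\lambda$. If $i=1$, then arm $j$ has not passed its record with value $\lambda$, and so keeps an index at least $\lambda$, although arm 1 falls below $\lambda$. Both cases contradict the index rule. Hence $E^-_t$ implies $T^2_\beta>t$.

The same holds with any arm in the role of arm 1. If two of these $n$ events occur, both arms concerned cross the smaller of the two levels after age $t$, so $D_t$ occurs. Bonferroni's inequality completes the lower bounds.

For the upper bounds, let $k_1,\dots,k_n$ be the ages at a given time. An arm is pulled only when its index is largest, so
$$M^i_{k_i-1}\ge M^j_{k_j}\qquad(i\ne j,\ k_i\ge1).\tag{16}$$
Also, any arm whose index is not strictly the largest is at its running minimum. This follows by induction on time. The arms not just pulled are unchanged, and were at their minima. If the arm $i$ just pulled has $\nu^i_{k_i}\le\nu^j_{k_j}=M^j_{k_j}$ for some $j\ne i$, then (16) shows that it too is at its minimum.

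Call a time an *interruption* if the arm just pulled does not have strictly the largest index. At an interruption the largest index $\lambda$ is a record value of another arm. Every arm has reached $\lambda$, and by (16) every arm of positive age crosses $\lambda$ at its current age.

If $T^2_\beta>t$, there is an interruption at some time at least $t$. An oldest arm then has age $k\ge t/n$. The time just after its $k$th pull was itself an interruption. So at age $k$ that arm crossed a record value of another arm, and all arms reach this value. This proves (14).

If $k\le(1-\varepsilon)t$, then at the first-mentioned interruption two arms have ages greater than $\varepsilon t/n$. Thus $D_{\varepsilon t/n}$ occurs, which proves (15). □

Define
$$\Psi(\lambda)=\frac{\varphi(\lambda)^2U(\lambda)^2H(\lambda)^{n-2}}{\chi(\lambda)} .$$
By the results of Section 4, $0<\Psi(\lambda)\le C\lambda^{na-3}$, and
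$$\Psi(\lambda)\sim\frac{a^2\kappa^{n-2}}{B(a,b)^n}\,\lambda^{na-3}\qquad(\lambda\to0).\tag{17}$$

**THEOREM 5.2.** *Fix $\beta\in(0,1)$ and let $t\to\infty$.*

(i) *If $na>2$, then*
$$P(T^2_\beta>t)\sim\binom n2\Big(\int_0^{\nu_0}\Psi(\lambda)\,d\lambda\Big)\frac{\log t}t .$$

(ii) *If $na=2$, then*
$$P(T^2_\beta>t)\sim\binom n2\frac{a^2\kappa^{n-2}}{B(a,b)^n}\,\frac{(\log t)^2}{6t}.$$

(iii) *If $na<2$, then*
$$P(T^2_\beta>t)\asymp\begin{cases}t^{-(na+1)/3},&1/2<na<2,\\t^{-1/2}\log t,&na=1/2,\\t^{-na},&na<1/2.\end{cases}$$

PROOF. Throughout, $\lambda$ runs over the levels $2^{-i}\nu_0$, $i\geq0$, whose bands partition $(0,\nu_0]$.

*Step 1: upper bounds for each band.* The bands with $\lambda<1/t$ together contribute $O(t^{-na})$ to $P(E_t^+)$ and to $P(D_t)$, since all the arms must reach $1/t$.

For $\lambda\ge1/t$, cut the band into $O((\lambda t)^{1/2})$ windows of length at most $(\lambda/t)^{1/2}$. If $k\le t$, Lemma 4.3 shows that a given arm crosses a level of a given window after age $k$ with probability at most $C\lambda^{a-1}/k$. Each other arm reaches $\lambda$ with probability at most $C\lambda^a$. By independence the band contributes at most
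$$Ct^{-1/2}\lambda^{na-1/2}\ \text{ to }P(E_t^+),\qquad Ct^{-3/2}\lambda^{na-3/2}\ \text{ to }P(D_t).\tag{18}$$
In particular $P(D_t)=O(t^{-3/2})$ when $na\ge2$.

For $\lambda\ge t^{-1/3}$, we refine the first bound by sorting marked levels according to the age of the record that marks them. Each of the following classes contributes at most
$$C\lambda^{na-2}/t\tag{19}$$
to $P(E_t^+)$:

- the records of age at most $1/\lambda$;
- the records in any one block $(\lambda,2^i/\lambda)$, $i\ge0$;
- the records of age greater than $(\lambda t)^{1/2}$.

For the first two classes, multiply the expected number of records from Lemma 4.5(i) by the bound $q_t^+\le C\lambda^{a-1}/t$, and by $C\lambda^{(n-2)a}$ for the remaining arms. For the third, summing over windows gives
$$C(\lambda t)^{1/2}\cdot\frac{\lambda^{a-1}}t\cdot\frac{\lambda^{a-1}}{(\lambda t)^{1/2}}\cdot\lambda^{(n-2)a},$$
which is again (19).

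Only $O(1+\log(\lambda^3t))$ classes are needed for each band. Hence
$$P(E_t^+)\le Ct^{-na}+Ct^{-1/2}\sum_{1/t\le\lambda<t^{-1/3}}\lambda^{na-1/2}+\frac Ct\sum_{\lambda\ge t^{-1/3}}\lambda^{na-2}\{1+\log(\lambda^3t)\}.\tag{20}$$
If $na<2$ the last term is $O(t^{-(na+1)/3})$. With (14), this gives the upper bounds in (iii).

*Step 2: the lower bounds in* (iii). Let $x_j=\nu(0,j)$. By Lemma 2.3, $x_j\sim a/j$ and $x_j-x_{j+1}\sim a/j^2$. For large $j$, the level $x_j$ is marked if arms $2,\dots,n$ all begin with $j$ failures. This has probability at least $cx_j^{(n-1)a}$.

Put $r(x)=4(x/t)^{1/2}$ and let $C_1$ be a large constant. Work down through the $x_j$ in $[C_1/t,t^{-1/3}]$, selecting after each selected $x$ the first one below $x-r(x)$. In this range $x^2\le r(x)$, so each band contained in it has at least $c(\lambda t)^{1/2}$ selected points.

For selected $x$, the events $\{M^1_t>x>M^1_\infty\ge x-r(x)\}$ are disjoint. By Lemma 4.2(ii) and (iii), each has probability at least $cx^{a-1}/t$. Thus
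$$P(E^-_t)\ge ct^{-1/2}\sum_{2C_1/t\le\lambda\le t^{-1/3}}\lambda^{na-1/2}.$$
With (14), this completes (iii).

*Step 3: the main blocks when $na\ge2$.* Put $\ell=\log t$. Call a block $(\lambda,k)$ with $k=2^i/\lambda$, and the records in it, *good* if
$$\ell/\lambda\le k\le(\lambda t)^{1/2}/\ell.$$
Only bands with $\lambda\ge t^{-1/3}$ have good blocks. Each such band has $\frac12\log_2(\lambda^3t)+O(\log\ell)$ of them, and its other records fall into $O(\log\ell)$ of the classes of Step 1. Define
$$\Sigma_t=\frac{\log2}t\sum_{\text{good }(\lambda,k)}\ \int_{\lambda/2}^\lambda\Psi .$$
By (17), and since $\int_{t^{-1/3}}^1z^{-1}\log(z^3t)\,dz=(\log t)^2/6$,
$$\Sigma_t\sim\begin{cases}\dfrac{\log t}{2t}\displaystyle\int_0^{\nu_0}\Psi,&na>2,\\[3mm]\dfrac{a^2\kappa^{n-2}}{B(a,b)^n}\dfrac{(\log t)^2}{12t},&na=2.\end{cases}\tag{21}$$
By Step 1, the records that are not good contribute $O(t^{-1}\log\ell)$ to $P(E^+_t)$ if $na>2$, and $O(t^{-1}\ell\log\ell)$ if $na=2$. In both cases this is $o(\Sigma_t)$.

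A good record of arm $j\ge2$ with value $x$ gives rise to $E_t^+$ with conditional probability
$$q_t^+(x)H(x)^{n-2}.\tag{22}$$
After multiplication by $t\lambda^{1-(n-1)a}$ these weights are bounded, by Lemmas 4.1 and 4.3. By Lemmas 4.1 and 4.2(ii) they satisfy the hypothesis of Lemma 4.5(ii). The expected sum of (22) over a good block is therefore
$$(1+o(1))\frac{\log2}t\int_{\lambda/2}^\lambda\Psi.\tag{23}$$
This is uniform over good blocks, because every sequence of our levels $\lambda$ has a subsequence that is constant or tends to zero. Summing over blocks and over $j$,
$$P(E^+_t)\le(n-1+o(1))\Sigma_t.\tag{24}$$

*Step 4: the matching lower bound.* For a good record of arm $j\geq 2$ with value $x$, put $r=(\ell x/t)^{1/2}$, and consider the event that

(a) $M^1_t>x>M_\infty^1\ge x-r$;

(b) the drop of the record exceeds $r$;

(c) each arm other than $1$ and $j$ reaches $x$, and has no good record with value in $[x-r,x]$.

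Each such event implies $E_t^-$. Distinct good records give disjoint events. Indeed, if the events for records with values $x'\le x$ both held, then $x'>M_\infty^1\ge x-r$. This contradicts (b) if the records belong to the same arm, and (c) otherwise.

Given the history of arm $j$ up to the record, the three conditions are independent. By Lemma 4.2(iii), condition (a) has probability $(1-O(1/\ell))q_t^-(x)$.

In a good block, $kr/x=O(\ell^{-1/2})$. So by Lemma 4.4 the probability of (b) tends to one whenever $x$ tends to zero or to a regular level.

A good record with value at most $x$ has age greater than $\ell/(2x)$. By Lemma 4.3, an arm has such a record in $[x-r,x]$ with probability at most
$$Cx^a\ell^{-1}\{1+\ell(xt)^{-1/2}\}=o(H(x)).$$
Hence (c) has probability $(1-o(1))H(x)^{n-2}$.

By Lemma 4.2(ii), the product of these three probabilities has, after scaling, the same limit as (22). Lemma 4.5(ii) gives (23) again, and disjointness yields
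$$P(E^-_t)\ge(n-1-o(1))\Sigma_t.\tag{25}$$
Substitute (24), (25) and $P(D_t)=O(t^{-3/2})$ into (15), and let $\varepsilon\to0$. We obtain
$$P(T^2_\beta>t)\sim n(n-1)\Sigma_t,$$
and (21) gives (i) and (ii). □

**REMARK 5.3.** For $\gamma>0$, the moment $E(T^2_\beta)^\gamma$ is finite exactly when
$$\gamma<\min\{1,(na+1)/3,na\}.$$
In particular $ET^2_\beta=\infty$.

This is not an effect of long runs of successes in the first regime: we also have $E(T_\beta^2-T_\beta^1)_+=\infty$. To see this, use Lemma 2.3 to choose $f$ and then $s$ with $\nu(s,f+1)>\nu_0>\nu(0,f)$. Suppose that arm 1 begins with $s$ successes followed by $f+1$ failures, and that every other arm begins with $j$ failures. Here $j>f$ is fixed so large that $x_j$ is marked and lies below all the indices of arm 1 along this initial segment. On this event $T^1_\beta$ is bounded. The proof of Lemma 4.2(i), applied from the state $(s,f+1)$, shows that arm 1 first reaches $x_j$ after age $t$ with probability at least $c/t$. With probability at least $c$ its next pull then fails, which by (4) takes it strictly below $x_j$. Thus $E_t^-$ occurs, with $T^1_\beta$ bounded, with probability at least $c/t$.

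**REMARK 5.4.** Taking $n=2$ and $a=b=1$ in (ii) gives the formula $(\log t)^2/(6t)$ of the Introduction. With three or more uniform arms the order is $t^{-1}\log t$. With the Jeffreys prior $a=b=1/2$ it is $t^{-2/3}$ for two arms, $t^{-5/6}$ for three, and $t^{-1}(\log t)^2$ for four.

**REMARK 5.5.** Lemma 5.1 uses only the fact that an arm of largest index is pulled. Theorem 5.2 therefore holds for the time of the last switch under every optimal policy, however ties are broken. The proof also applies, with $K=0$ and $\nu=p$, to the myopic rule that pulls an arm of largest posterior mean. When $na=2$, the myopic rule and every discount optimal policy thus have asymptotically the same tail.
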